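# SEMI-CONVEX FUNCTIONS WITH ZERO-DIMENSIONAL SUBDIFFERENTIAL DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every infinite dimensional Banach space carries a function, semi-convex in the sense of Ivanov and Zlateva for a suitable modulus, which is finite on an infinite dimensional linear subspace and whose Clarke–Rockafellar subdifferential has a zero-dimensional domain. In a separable space this domain can be made dense. Alternatively, it can be given any prescribed nontrivial connected Polish space as its only nontrivial component. As an application we characterize finite dimensional spaces.

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 46B20, 47H04, 54F45.
*Key words:* semi-convex function, subdifferential, φ-monotone operator, zero-dimensional set.

**1. Introduction.** This paper studies the topology of the set of points at which a semi-convex function has a subgradient.

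Ivanov and Zlateva [9] call a proper lower semicontinuous function semi-convex if its subdifferential is φ-monotone, where the convex function φ need only have zero Gâteaux derivative at the origin. They prove that such a function has a convex domain and a maximal φ-monotone subdifferential. We ask whether the domain of this subdifferential must be *connected*.

For convex functions the domain of the subdifferential is dense in the domain of the function [3], but it need not be convex, see [11]. In a Hilbert space it is connected, being the range of Minty's resolvent [10]. This covers quadratic φ as well. For reflexive spaces see Rockafellar [13], and for local results on nonconvex functions see [12], [7]. In the opposite direction, Deville and Hájek [4] constructed Gâteaux derivatives whose range has an isolated point. That example concerns finite smooth functions and says nothing about domains. We know of no published semi-convex function for which the domain of the subdifferential is disconnected.

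We prove that in *every* infinite dimensional Banach space, for a suitable φ, this domain can be zero-dimensional while the function is finite on an infinite dimensional linear subspace.

Section 2 contains a criterion for semi-convexity and the construction of φ. The use of the Josefson–Nissenzweig theorem to separate Gâteaux from Fréchet differentiability goes back to Borwein and Fabian [2].

In Section 3 we build a family of functions on $c_0$, depending on $s\in[0,1]$, whose almost critical points cannot be followed from $s=0$ to $s=1$. The device is an infinite cancellation of minima against saddles, in the manner of the Eilenberg swindle.

The main result, Theorem 4.1, is obtained in Section 4 by nesting infinitely many such barriers. A point caught in all of them would need a subgradient of infinite norm, a mechanism reminiscent of Erdős's space [8]. For separable spaces we also prescribe the nontrivial components of the domain.

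In Section 5 we show that the domain is nevertheless always dense in the transversal sections of finite codimension of the domain of the function. We deduce that a Banach space is finite dimensional exactly when all these subdifferential domains are connected.

**Notations.** $X$ is a real Banach space. On $c_0$ we write $|\cdot|$ for the supremum norm and $\|\cdot\|_1\in[0,+\infty]$ for the $\ell_1$ norm. Products carry the maximum norm. A metric space is *zero-dimensional at* $x$ if $x$ has arbitrarily small neighbourhoods that are both open and closed.

For a proper lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}f$, the Clarke–Rockafellar subdifferential $\partial f(x)$ consists of the $p\in X^*$ majorized by

$$f^\circ(x;h)=\lim_{\varepsilon\downarrow0}\ \limsup_{x'\to_f x,\ \lambda\downarrow0}\ \inf_{\|w-h\|\le\varepsilon}\frac{f(x'+\lambda w)-f(x')}{\lambda}.$$

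Here $x'\to_f x$ means $x'\to x$ and $f(x')\to f(x)$. Outside $\operatorname{dom}f$ the subdifferential is empty.

A function $\varphi:X\to\mathbb R$ is *admissible* if it is even, convex and continuous, $\varphi(0)=0$, and $\varphi(\lambda h)=o(\lambda)$ as $\lambda\to0$ for each $h$. We write $f\in\mathcal C_\varphi$ if

$$\langle p-p',x-x'\rangle\ge-\varphi(x-x')\quad\text{for all }p\in\partial f(x),\ p'\in\partial f(x').$$

The function $f$ is *semi-convex* if $f\in\mathcal C_\varphi$ for some admissible φ. For every admissible φ the set

$$\partial^\varphi f(x)=\{p: f(y)\ge f(x)+\langle p,y-x\rangle-\varphi(y-x)\ \text{ for all } y\}$$

is contained in $\partial f(x)$, see [9, Section 3].

We shall need the following classical facts.

**Theorem 1.1** ([5], [6]). *Let $X$ be infinite dimensional.*

(a) *(Josefson–Nissenzweig) The unit sphere of $X^*$ contains a weak$^*$ null sequence.*

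(b) *(Rosenthal) If $X$ does not contain $\ell_1$, every bounded sequence in $X$ has a weakly Cauchy subsequence.*

(c) *If $X$ contains $\ell_1$, there is a bounded linear surjection $X\to\ell_2$.*

For (c), a quotient map $\ell_1\to\ell_2$ is 2-summing by Grothendieck's theorem, and 2-summing operators extend to every larger space.

**2. Three point inequality. Moduli.** Let γ be a nonnegative even function. A function $g$ on a convex set Ω is called *γ-convex* if for all $x,x'\in\Omega$ and $\lambda\in(0,1)$

$$g(\lambda x+(1-\lambda)x')\le\lambda g(x)+(1-\lambda)g(x')+\lambda(1-\lambda)\gamma(x-x').\tag{2.1}$$

Every $f\in\mathcal C_\varphi$ is $2\varphi$-convex [9, Theorem 3.9]. The converse is simple.

**Lemma 2.1.** *If φ is admissible and the proper lower semicontinuous function $f$ is φ-convex, then $\partial f=\partial^\varphi f$ and $f\in\mathcal C_{2\varphi}$.*

P r o o f. Let $x,y\in\operatorname{dom}f$. In the definition of $f^\circ(x;y-x)$ take $w=y-x'$. By (2.1) the difference quotient is at most $f(y)-f(x')+\varphi(y-x')$. Hence $f^\circ(x;y-x)\le f(y)-f(x)+\varphi(y-x)$, which gives $\partial f\subset\partial^\varphi f$. Adding two inequalities from the definition of $\partial^\varphi f$ gives $f\in\mathcal C_{2\varphi}$. □

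We write $g\in\mathcal S$, *with constant* $C$, if $g$ is $C$-Lipschitz and $C\|\cdot\|^2$-convex. The second condition says that $\lambda\mapsto g(x+\lambda h)+C\lambda^2\|h\|^2$ is convex on every segment. Thus membership in $\mathcal S$ with a given constant is a local property.

The class $\mathcal S$ is a convex cone closed under finite maxima. It contains the convex Lipschitz functions. It also contains the smooth functions of finitely many continuous linear functionals whose first and second derivatives are bounded.

**Lemma 2.2.** (a) *The product of two bounded nonnegative members of $\mathcal S$ is in $\mathcal S$.*

(b) *Let $I$ be an interval, $V$ a normed space, and let $\Theta\in\mathcal S$ on $I\times V$ be nondecreasing in the first variable. If $g\in\mathcal S$ has values in $I$ and $S$ is a bounded linear operator into $V$, then $\Theta(g(\cdot),S\,\cdot)\in\mathcal S$.*

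P r o o f. The Lipschitz property is clear. Put $x_\lambda=\lambda x+(1-\lambda)x'$, $\bar g=\lambda g(x)+(1-\lambda)g(x')$ and $e=\lambda(1-\lambda)\|x-x'\|^2$.

In (a) we have $g_1(x_\lambda)g_2(x_\lambda)\le\bar g_1\bar g_2+O(e)$, and

$$\bar g_1\bar g_2=\overline{g_1g_2}-\lambda(1-\lambda)(g_1(x)-g_1(x'))(g_2(x)-g_2(x'))\le\overline{g_1g_2}+O(e).$$

In (b), monotonicity and the Lipschitz property give $\Theta(g(x_\lambda),Sx_\lambda)\le\Theta(\bar g,Sx_\lambda)+O(e)$. It remains to apply (2.1) to Θ. □

**Lemma 2.3.** *Let $S_k:X\to c_0$, $k\ge1$, be linear operators of norm at most one such that $|S_kh|\to0$ for every $h$. Let $0<r_{k+1}\le r_k/2$. Then some admissible $\varphi_0$ satisfies*

$$\sum_k\min\{|S_kh|^2/r_k,\ r_k\}\le\varphi_0(h),\qquad h\in X.$$

P r o o f. Put $\rho_k=2^{-k}r_k$ and

$$\varphi_0(h)=15\sup_k\Big(\sqrt{|S_kh|^2+\rho_k^2}-\rho_k\Big).$$

This function is even, convex and Lipschitz. For each $m$ we have $\limsup_{\lambda\downarrow0}\varphi_0(\lambda h)/\lambda\le15\sup_{k>m}|S_kh|$, so it is admissible.

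Summing two geometric series gives

$$\sum_k\min\{\eta^2/r_k,\ r_k\}\le4\eta,\qquad\eta\ge0.\tag{2.2}$$

Let $a_k=|S_kh|$ and $\eta=\sup_k\min\{a_k^2/\rho_k,a_k\}$, so that $5\eta\le\varphi_0(h)$. If $a_k\le\rho_k$, then $a_k^2/r_k\le2^{-k}\eta$. For the other indices $a_k\le\eta$, and (2.2) applies. The sum is therefore at most $5\eta$. □

**Lemma 2.4.** *If $X$ is infinite dimensional, there are a bounded sequence $(e_n)$ in $X$ and a weak$^*$ null sequence $(e_n^*)$ in the unit ball of $X^*$ such that $\langle e_m^*,e_n\rangle=\delta_{mn}$ and $e_n\to0$ weakly in $X/N$, where $N=\bigcap_n\ker e_n^*$. If $X$ is separable, one can also arrange that the vectors annihilated by all but finitely many $e_n^*$ are dense.*

P r o o f. Suppose $X$ contains $\ell_1$, and take a surjection $X\to\ell_2$ of norm one. Let $e_n^*$ be its coordinates and let $e_n$ be bounded liftings of the unit vectors. All assertions hold because the surjection is open.

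Otherwise take $(x_n^*)$ from Theorem 1.1(a). If $X$ is separable, fix increasing finite dimensional subspaces $E_n$ with dense union. After passing to a subsequence, making a norm null perturbation and normalizing, we may assume that $x_n^*$ vanishes on $E_n$. This property survives further passage to subsequences.

Choose $x_n$ with $\|x_n\|\le2$ and $\langle x_n^*,x_n\rangle=1$. We may assume that $(x_n)$ is weakly Cauchy and $|\langle x_n^*,x_{n-1}\rangle|\le1/2$. Then suitable multiples $y_n$ of $x_n-x_{n-1}$ are weakly null and satisfy $\langle x_n^*,y_n\rangle=1$.

Along a further subsequence, the sum of $|\langle x_m^*,y_n\rangle|$ over all pairs $m\ne n$ is at most $1/2$. By the Neumann series, the matrix $(\langle x_m^*,y_n\rangle)$ has an inverse $(\delta_{jn}+c_{jn})$ with $\sum_{j,n}|c_{jn}|<\infty$. Put $e_n^*=x_n^*$ and $e_n=y_n+\sum_jc_{jn}y_j$. These sequences are biorthogonal and $\|e_n-y_n\|\to0$. □

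**3. A barrier.** In the next statement, the set $\{0<\theta<1\}$ separates $s=0$ from $s=1$, and $F(s,\cdot)$ has a uniform direction of descent at each point of this set where it is finite.

**Proposition 3.1.** *There are $C,\varepsilon>0$, a lower semicontinuous $F:[0,1]\times c_0\to\mathbb R\cup\{+\infty\}$ and a function $\theta:[0,1]\times c_0\to[0,1]$ in $\mathcal S$, both nondecreasing in the first variable, with the following properties.*

(a) *$F(s',v)\le F(s,v)+C|s-s'|$, $\ F(1,v)\ge F(1,0)=0$, and*

$$C^{-1}\|v\|_1-C\le F(s,v)\le C\|v\|_1+C.$$

(b) *$F$ is γ-convex for $\gamma(s,v)=C(s^2+\min\{|v|^2,1\})$.*

(c) *$\theta(s,v)=0$ for $s\le1/12$, and $\theta(s,v)=1$ for $s\ge11/12$.*

(d) *If $\|v\|_1<\infty$ and $0<\theta(s,v)<1$, there is $h$ with $\|h\|_1\le C$ and*

$$\limsup_{\lambda\downarrow0}\frac{F(s,v+\lambda h)-F(s,v)}{\lambda}\le-\varepsilon .$$

P r o o f. *Step 1. Definitions.* Write the points of $c_0$ as $v=(z,t,y)$, where $z,t\in\mathbb R$ and $y=(y_0,y_1,\dots)\in c_0$. Fix smooth nondecreasing functions $J,B,\tau$ on $\mathbb R$ such that:

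- $J=0$ on $(-\infty,0]$ and $J=1$ on $[1,\infty)$;
- $B(r)=r$ for $r\le1/2$, and $B$ is constant on $[1,\infty)$;
- τ is 1-Lipschitz, $\tau(r)=r$ for $|r|\le40$, and $\tau'(r)=0$ for $|r|\ge41$.

Define functions of $z$ by

$$\kappa=J(z-4)-J(z-8),\qquad\mu=-1+2J(z-5)-2J(z-7),\qquad\beta=J(z-6).$$

Note that $\mu=1$ on $[6,7]$, so

$$\mu(z)<1\ \Longrightarrow\ \beta(z)\in\{0,1\}.\tag{3.1}$$

Let $b_i$, $i\ge0$, be 8 times the $i$-th unit vector in the variable $y$. Put

$$P_+(z)=\{(1-\beta)b_i+\beta b_{i+1}:i\ge0\},\qquad P_-=\{b_i:i\ge1\}.$$

Distinct points of either set are at distance at least 4. Set

$$\begin{aligned}
\psi&=J(t+\tfrac12)\,B(\operatorname{dist}(y,P_+(z)))+\big(1-J(t+\tfrac12)\big)\,B(\operatorname{dist}(y,P_-)),\\
m&=\mu+(1-\mu)J(y_0-4),\\
G&=\tfrac13\tau(t)^3-m\,\tau(t)+\psi,\qquad D=(\tau(t)^2-m)^2+\psi,\\
w_0&=2(\tau(t)-1)^2+\tau(|y-b_0|),\qquad w=(1-\kappa)w_0+\kappa G,\\
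\theta_0&=J(z-3)\,J(32D-1).
\end{aligned}$$

One may think of $z$ as time. Initially $w$ has a single minimum, over $b_0$. Next a minimum and a saddle are born over each $b_i$, $i\ge1$. Every minimum then moves from $b_i$ to $b_{i+1}$, and finally the new pairs cancel. The initial minimum thus continues into an infinite zigzag, on which $D=0$ and which never reaches $z=8$.

The functions $(z,y)\mapsto|y-(1-\beta)b_i-\beta b_{i+1}|$ lie in $\mathcal S$ with a constant independent of $i$. Indeed, each is the norm of a map with uniformly bounded first and second derivatives. Locally, $B(\operatorname{dist}(y,P_+(z)))$ is either constant or equal to $B$ composed with one of them, and similarly for $P_-$. By locality and Lemma 2.2, the functions $\psi,D,w,\theta_0$ are bounded members of $\mathcal S$.

Put $\sigma=12s$ and $K=40\operatorname{Lip}(w)+1$, and define

$$u(s,v)=w(v)+K\big(\tau(|z-\sigma|)+\sigma\big),\qquad
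\theta(s,v)=\max\{J(\sigma-1)\theta_0(v),\ J(\sigma-9)\}.$$

Both are bounded members of $\mathcal S$ on $[0,1]\times c_0$, both are nondecreasing in $s$, and (c) holds.

*Step 2. The set where $D<1/16$.* Suppose $D(v)<1/16$. Then $\tau(t)=t$, $|t^2-m|<1/4$ and $\psi<1/16$. We claim that, with $z$ fixed, near $(t,y)$ we have

$$\psi=|y-c|\ \text{ for a fixed }c\in P_+(z)\cup P_-,\qquad m\ \text{ is constant}.\tag{3.2}$$

The assertion about ψ is clear if $|t|>1/2$. If $|t|\le1/2$, then $m<1/2$, so $\mu<1$ and $y_0<5$. By (3.1), $y$ is within $1/16$ of some $b_i$, and $i\ge1$ because $y_0<5$. This $b_i$ belongs to both $P_+(z)$ and $P_-$, which proves the assertion.

If $\mu=1$, then $m\equiv1$. If $\mu<1$, then $c$ is one of the $b_i$. Near $y$ we then have $m=1$ when $c=b_0$, and $m=\mu$ otherwise. This proves (3.2).

When $\mu=-1$, the inequality $|t^2-m|<1/4$ forces $c=b_0$, and hence

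$$m=1,\qquad\beta=0,\qquad t>1/2.\tag{3.3}$$

In particular, $D\ge1/16$ and $\theta_0=1$ whenever $z\ge8$.

*Step 3. Descent for $u$.* Let $\|v\|_1\le26$ and $0<\theta(s,v)<1$. We find $v'$ with $\|v'\|_1\le25$ such that the upper right derivative of $u(s,\cdot)$ at $v$ in the direction $v'-v$ is at most $-\varepsilon$, where $\varepsilon=1/128$.

If $|z-\sigma|\ge1$, take $v'=(\sigma,0,0)$. Since $|v'-v|\le38$, the derivative is at most $-K+38\operatorname{Lip}(w)\le-1$.

Let now $|z-\sigma|<1$. If $\sigma<2$, then $z<3$ and $\theta=0$. If $\sigma>9$, then $z>8$ and $\theta=1$. Thus $2\le\sigma\le9$, $1<z<10$ and $\theta=\theta_0$. Consequently $D>1/32$, and either $z<4$ or $D<1/16$. In both cases $v'$ will have the same coordinate $z$ as $v$, so only $w$ varies.

If $z<4$, then near $(t,y)$ we have $w=w_0=2(t-1)^2+|y-b_0|$. Take $v'=(z,1,b_0)$. By convexity the derivative is at most $-w_0(v)$. If $w_0(v)\le1/2$, then

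$$1/32<D=(t^2-1)^2+|y-b_0|\le4w_0(v).$$

So $w_0(v)>1/128$ in any case.

If $D<1/16$, take $v'=(z,\ t-(t^2-m),\ c)$, with $c$ from (3.2). The derivative of $G$ in this direction is

$$-(t^2-m)^2-|y-c|=-D.$$

By Step 2, $z<8$. For $z\ge5$ we have $w=G$. For $z<5$ we have $\mu=-1$, so $c=b_0$ and (3.3) applies. The derivative of $w_0$ is then

$$-4(t-1)^2(t+1)-|y-b_0|\le-D.$$

Hence the derivative of $w$ is at most $-D<-1/32$.

*Step 4. The function $F$.* Put $M=\max\{\operatorname{Lip}(u),\ \sup u-\inf u+1\}$ and

$$Q(v)=M(\|v\|_1-25)+\inf u-1,\qquad F_0=\max\{u,Q\}.$$

The function $F_0$ is lower semicontinuous, and $Q(v)\le u(s,v)$ implies $\|v\|_1\le26$.

We check (d) for $F_0$. If $Q(v)>u(s,v)$, take $h=-v/\|v\|_1$, along which the derivative is $-M$. Otherwise take $h=v'-v$ from Step 3. Since $Q$ is convex and $Q(v')\le\inf u-1$, we have $Q(v+\lambda h)\le u(s,v)-\lambda$ for $\lambda\in(0,1)$. Thus (d) follows from Step 3.

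We check (b). Let $(\bar s,\bar v)=\lambda(s,v)+(1-\lambda)(s',v')$, where we may assume $\lambda\ge1/2$. If $Q(\bar v)\ge u(\bar s,\bar v)$, use the convexity of $Q$. Otherwise $F_0(\bar s,\bar v)=u(\bar s,\bar v)$ and $|\bar v|\le26$. When $|v-v'|\le1$, use $u\in\mathcal S$ and $u\le F_0$. When $|v-v'|>1$, we have

$$\begin{aligned}
F_0(s,v)-u(\bar s,\bar v)&\ge-M(1-\lambda)|v-v'|,\\
F_0(s',v')-u(\bar s,\bar v)&\ge M(\|v'\|_1-26)\ge M\lambda|v-v'|-52M .
\end{aligned}$$

The average of the right-hand sides with weights λ and $1-\lambda$ is $-52M(1-\lambda)\ge-104M\lambda(1-\lambda)$. This proves (b).

Finally, $w(v)+K\tau(|z-12|)\ge0$ for all $v$. Indeed, $w=w_0\ge0$ for $z\notin[4,9]$, while for $z\in[4,9]$ one compares $v$ with $(12,t,y)$. Equality holds at $v^*=(12,1,b_0)$, and $\|v^*\|_1=21$. Hence $F_0(1,\cdot)$ attains its minimum $12K$ at $v^*$.

Put $F(s,v)=F_0(s,v+v^*)-12K$ and translate θ in the same way. The remaining assertions in (a) are immediate. □

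**4. Zero-dimensional domains.**

**Theorem 4.1.** *Let $X$ be an infinite dimensional Banach space.*

(a) *There is a semi-convex function $f$ on $X$ such that $\operatorname{dom}f$ is an infinite dimensional linear subspace and $\operatorname{dom}\partial f$ is zero-dimensional.*

(b) *Let $X$ be separable, and let $A\subset X$ be a closed, possibly empty, set whose closed linear span has infinite codimension. There is a semi-convex function $f$ on $X$ such that $\operatorname{dom}f$ is a dense linear subspace, $A\subset\operatorname{dom}\partial f$, and $\operatorname{dom}\partial f$ is zero-dimensional at each of its points outside $A$.*

We record some consequences before the proof. In both parts $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$, by Theorem 5.1 below, and $\partial f$ is maximal φ-monotone for the corresponding φ [9, Theorem 4.3]. In (a), the components of the graph of $\partial f$ are just the nonempty sets $\{x\}\times\partial f(x)$. In (b), the components of $\operatorname{dom}\partial f$ are those of $A$ together with single points.

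**Corollary 4.2.** *Let $X$ be separable and infinite dimensional, and let $P$ be a connected Polish space with more than one point. There is a densely defined semi-convex $f$ on $X$ such that $\operatorname{dom}\partial f$ has exactly one nontrivial component, and this component is homeomorphic to $P$.*

P r o o f. Take a closed subspace of infinite dimension and infinite codimension. By the Anderson–Kadec theorem it is homeomorphic to $\mathbb R^{\mathbb N}$, see [1]. It therefore contains a closed copy $A$ of $P$, and Theorem 4.1(b) applies. □

P r o o f o f T h e o r e m 4.1. *Step 1. Coordinates.* Take $e_n,e_n^*,N$ from Lemma 2.4. In case (b), apply that lemma to $X/\overline{\operatorname{span}}A$ and lift the system to $X$, so that $A\subset N$. In this case put $X_0=X$.

In case (a), put $A=\emptyset$ and choose a separable closed subspace $X_0$ containing all $e_n$ such that

$$\operatorname{dist}(x,N)=\operatorname{dist}(x,N\cap X_0)\quad\text{for }x\in\overline{\operatorname{span}}\{e_n\}.\tag{4.1}$$

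To obtain it, adjoin a minimizing sequence in $N$ for each rational combination of the $e_n$.

Split $\mathbb N$ into infinite sets $N_1,N_2,\dots$, and enumerate each of them. Define $S_k:X\to c_0$ and $I_k:\ell_1\to X_0$ by

$$S_kx=(\langle e_n^*,x\rangle)_{n\in N_k},\qquad I_kv=\sum_{n\in N_k}v_ne_n .$$

Then $S_kI_kv=v$ and $S_lI_k=0$ for $l\ne k$. The operators $S_k$ satisfy the assumptions of Lemma 2.3. Moreover,

$$\sup_k\|h_k\|_1<\infty\ \Longrightarrow\ I_kh_k\to0\ \text{ weakly in }X/N,\tag{4.2}$$

because $\sup_{n\in N_k}|\langle x^*,e_n\rangle|\to0$ for every $x^*\in N^\perp$.

*Step 2. The function.* Enumerate the pairs $(a_j,\varrho_j)$ in which $a_j$ belongs to a fixed countable dense subset of $X_0$, $\varrho_j>0$ is rational, and $\|a-a_j\|\ge3\varrho_j$ for all $a\in A$. Split the set of indices $k\ge1$ into infinite sets $K_1,K_2,\dots$.

We define functions $s_k:X\to[0,1]$ in $\mathcal S$ and numbers $r_k>0$ by induction, starting from $r_0=1$. Let $k\in K_j$. If $k=\min K_j$, put

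$$s_k(x)=J\big(\|x-a_j\|/\varrho_j-1\big).$$

Otherwise let $l$ be the predecessor of $k$ in $K_j$ and put

$$s_k(x)=\theta\big(s_l(x),\,S_lx/r_l\big).$$

By Lemma 2.2(b), $s_k\in\mathcal S$ with some constant $\Lambda_k\ge\max\{1,\varrho_j^{-1}\}$. Set

$$r_k=\min\{r_{k-1}/2,\ 2^{-k}\Lambda_k^{-2}\}.$$

Now define

$$f(x)=\sum_kf_k(x),\qquad f_k(x)=r_kF\big(s_k(x),\,S_kx/r_k\big),$$

for $x\in X_0$, and $f=+\infty$ outside $X_0$.

Each $f_k$ is lower semicontinuous and $f_k\ge-Cr_k$, so $f$ is lower semicontinuous. By Proposition 3.1(a),

$$\operatorname{dom}f=\Big\{x\in X_0:\sum_n|\langle e_n^*,x\rangle|<\infty\Big\}.$$

This is a linear subspace containing all $e_n$. In case (b) it is dense, by Lemma 2.4.

*Step 3. Semi-convexity.* Argue as in Lemma 2.2(b), using the monotonicity of $F$ and Proposition 3.1(a), (b). This shows that $f_k$ is $\gamma_k$-convex with

$$\gamma_k(h)=Cr_k(\Lambda_k+\Lambda_k^2)\|h\|^2+C\min\{|S_kh|^2/r_k,\ r_k\}.$$

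By Lemma 2.3, $\sum_k\gamma_k\le\varphi:=2C\|\cdot\|^2+C\varphi_0$, and φ is admissible. Lemma 2.1 gives $f\in\mathcal C_{2\varphi}$ and $\partial f=\partial^\varphi f$.

*Step 4. The set $A$.* Let $a\in A$ and $k\in K_j$. If $\|x-a\|\le\varrho_j$, then $\|x-a_j\|\ge2\varrho_j$, so $s_k(x)=1$ by Proposition 3.1(c). Hence $1-s_k(x)\le\Lambda_k^2\|x-a\|^2$ for all $x$. Since $S_ka=0$, Proposition 3.1(a) yields

$$f(a)=0,\qquad f(x)\ge-C\sum_kr_k\Lambda_k^2\|x-a\|^2\ge-C\|x-a\|^2 .$$

Therefore $0\in\partial f(a)$.

*Step 5. Open and closed sets.* Fix $j$ and consider the open sets

$$U_j=\bigcup_{k\in K_j}\{s_k<1/12\},\qquad W_j=\bigcup_{k\in K_j}\{s_k>11/12\}.$$

If $s_k(x)<1/12$, then $s_l(x)=0$ for all later $l\in K_j$. If $s_k(x)>11/12$, all later values equal 1. Thus $U_j\cap W_j=\emptyset$, and

$$\{x:\|x-a_j\|\le\varrho_j\}\subset U_j\subset\{x:\|x-a_j\|<2\varrho_j\}.\tag{4.3}$$

We claim that $\operatorname{dom}\partial f\subset U_j\cup W_j$. Suppose that $p\in\partial f(x)$ and $x\notin U_j\cup W_j$. Then for every $k\in K_j$

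$$0<\theta\big(s_k(x),S_kx/r_k\big)<1,\qquad\|S_kx\|_1<\infty.$$

Let $h_k$ be the direction given by Proposition 3.1(d) at $(s_k(x),S_kx/r_k)$. Consider a vector

$$h=\sum_{k\in K_j}c_kI_kh_k+n,\tag{4.4}$$

where $n\in N\cap X_0$, and the $c_k\ge0$ have finite support and sum 1. Put $c_kh_k=0$ for $k\notin K_j$. Then $S_kh=c_kh_k$ for every $k$. For $\lambda>0$,

$$f_k(x+\lambda h)\le r_kF\Big(s_k(x),\frac{S_kx+\lambda c_kh_k}{r_k}\Big)+Cr_k\Lambda_k\lambda\|h\|.$$

Sum over $k$ and use $p\in\partial^\varphi f(x)$ together with $\varphi(\lambda h)=o(\lambda)$. This gives

$$\langle p,h\rangle\le\limsup_{\lambda\downarrow0}\frac{f(x+\lambda h)-f(x)}{\lambda}\le-\varepsilon+C\|h\|.\tag{4.5}$$

Hence $\|h\|\ge\varepsilon/(C+\|p\|)$ for every vector of the form (4.4). But by (4.2), Mazur's theorem and (4.1), such vectors can have arbitrarily small norm. This proves the claim.

So $U_j\cap\operatorname{dom}\partial f$ is open and closed in $\operatorname{dom}\partial f$. By (4.3), these sets form a neighbourhood base at every point of $\operatorname{dom}\partial f\setminus A$. □

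In a Hilbert space the construction tolerates a smoother modulus.

**Proposition 4.3.** *If $X$ is a separable Hilbert space, the function in Theorem 4.1(b) can be chosen in $\mathcal C_\varphi$ for an admissible φ that is Fréchet differentiable at the origin.*

P r o o f. Take an orthonormal sequence $e_n=e_n^*$ in $A^\perp$. Replace $f$ by $\sum_k\delta_kf_k$, where $\delta_k=(i+j)^{-1/2}$ if $k$ is the $i$-th element of $K_j$. Then $\delta_k\to0$, while $\sum_{k\in K_j}\delta_k^2=\infty$ for each $j$. The domain is again a dense linear subspace, and Step 4 is unchanged.

By (2.2), the function $g(r)=\sum_k\delta_k\min\{r^2/r_k,r_k\}$ satisfies $g(r)\le4r$ and $g(r)=o(r)$ as $r\downarrow0$. In Step 3 we may therefore use

$$\varphi_0(h)=\int_0^{2\|h\|}\sup_{0<r\le a}\frac{g(r)}{r}\,da,$$

which is convex, majorizes $g(\|h\|)$, and is $o(\|h\|)$.

In Step 5 take $h=\sum_{k\in E}\delta_kI_kh_k$ with $E\subset K_j$ finite, and put $\Sigma=\sum_{k\in E}\delta_k^2$. By orthogonality $\|h\|\le C\sqrt\Sigma$. The argument for (4.5) now gives $\varepsilon\Sigma\le(C+\|p\|)C\sqrt\Sigma$, which fails for large $E$. □

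**5. Sections of finite codimension.** The next result shows that "zero-dimensional" cannot be improved to "countable" in Theorem 4.1. For convex $f$ and $n=0$ it is the Brøndsted–Rockafellar density theorem, and the proof uses the same variational idea.

**Theorem 5.1.** *Let $f$ be semi-convex on a Banach space $X$, and let $\pi:X\to\mathbb R^n$, $n\ge0$, be bounded and linear. Let $L=\pi^{-1}(\xi)$, where ξ is an interior point of $\pi(\operatorname{dom}f)$. Then $L\cap\operatorname{dom}\partial f$ is dense in $L\cap\operatorname{dom}f$.*

P r o o f. Let $f\in\mathcal C_\varphi$. Fix a point of $L\cap\operatorname{dom}f$ and a small closed ball around it on which $f$ is bounded below. Ekeland's principle, applied on the part of $L$ in this ball with a large constant $K$, gives a point $x\in L\cap\operatorname{dom}f$ in the open ball such that $f(y)\ge f(x)-K\|y-x\|$ for $y\in L$ near $x$.

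On the convex cone $\mathcal K=\mathbb R_+(\operatorname{dom}f-x)$ define

$$d(h)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda h)-f(x)}{\lambda}.$$

Since $f$ is $2\varphi$-convex and φ is admissible, $d:\mathcal K\to[-\infty,\infty)$ is positively homogeneous and subadditive, and

$$d(y-x)\le f(y)-f(x)+2\varphi(y-x),\qquad y\in\operatorname{dom}f.\tag{5.1}$$

Also $d\ge-K\|\cdot\|$ on $\mathcal K\cap\ker\pi$.

As $\pi(\mathcal K)=\mathbb R^n$, we can fix $2n$ vectors of $\mathcal K$ mapped by π to the unit vectors and their negatives. Their nonnegative combinations give, for each $h\in\mathcal K$, a vector $h'\in\mathcal K$ with

$$\pi h'=-\pi h,\qquad\|h'\|\le C_1\|h\|,\qquad d(h')\le C_1\|h\|,$$

where $C_1$ does not depend on $h$. Then

$$-K\|h+h'\|\le d(h+h')\le d(h)+C_1\|h\|,$$

so $d\ge-C_2\|\cdot\|$ on $\mathcal K$ for some $C_2$.

The function $h\mapsto\inf_{g\in\mathcal K}\{d(g)+C_2\|h-g\|\}$ is therefore finite, sublinear and continuous. By the Hahn–Banach theorem it majorizes some $p\in X^*$, and $p\le d$ on $\mathcal K$. By (5.1), $p\in\partial^{2\varphi}f(x)\subset\partial f(x)$. □

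In particular, for separable $X$ and $A=\emptyset$, the zero-dimensional set $\operatorname{dom}\partial f$ of Theorem 4.1(b) is dense in every closed affine subspace of finite codimension.

**Corollary 5.2.** *A Banach space is finite dimensional if and only if $\operatorname{dom}\partial f$ is connected for every semi-convex function $f$ on it.*

P r o o f. In finite dimensions choose π to map the affine hull of $\operatorname{dom}f$ bijectively onto $\mathbb R^n$. By Theorem 5.1, $\operatorname{dom}\partial f$ contains the relative interior of the convex set $\operatorname{dom}f$. It is contained in $\operatorname{dom}f$, so it is connected.

In infinite dimensions take $f$ from Theorem 4.1(a). Then $\operatorname{dom}\partial f$ is zero-dimensional and dense in a nonzero linear space, so it is disconnected. □

The modulus in Theorem 4.1 is constructed together with $f$ and is not prescribed in advance. We do not know whether it can be taken Fréchet differentiable at the origin in every infinite dimensional space.
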